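\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}

\title{Approximate Equilibria Need Not Exist in\\ Continuous Multiplayer Colonel Blotto Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the continuous Colonel Blotto game, players split divisible budgets across battlefields, and the value of each battlefield is shared equally among its highest bidders.
With two players and common values, approximate equilibria can be computed by a fully polynomial-time approximation scheme.
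Whether such a scheme exists for three players has been open.
We show that there may be nothing to compute: an explicit open set of games with three players, five battlefields, and common values has no $\varepsilon$-Nash equilibrium, for a small absolute constant $\varepsilon>0$.
For every number $k\ge3$ of players, almost every budget vector admits common values with the same property, where $\varepsilon$ and the number of battlefields depend on the budgets.
When $k$ is part of the input, it is NP-complete to distinguish common-value games that have an exact equilibrium from those that have no $1/(2k)$-Nash equilibrium.
\end{abstract}

\section{Introduction}

The Colonel Blotto game, introduced by Borel~\cite{Bor21}, models rivals who spread limited resources over simultaneous contests.
In the continuous game with common values, each player divides a budget among battlefields that are worth the same to everyone.
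The highest bidders on a battlefield share its value equally.
Boix-Adser\`a, Edelman, and Jayanti~\cite{BEJ21} formulated the game for any number of players, with applications that include multiparty elections and research races.

Bichler and Ghosh~\cite{BG26b} recently gave a fully polynomial-time approximation scheme (FPTAS) for two players with arbitrary budgets and common values.
They ask whether there is an FPTAS for more players, and single out three players with common values.
They also observe that the general existence theorems cited in this literature do not apply, because their hypotheses fail at ties.
For two players they fill the gap with a direct minimax argument.
For more players, their observation raises a question that comes before any algorithm: does the game have approximate equilibria at all?

We show that it need not, already with three players.
The failure survives perturbations of all budgets and values, and suitable values produce it at almost every budget vector.
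One might still hope for an FPTAS on the games that do have an equilibrium.
When the number of players can grow, we show that this task is NP-hard.

\subsection{Our results}

All results concern continuous bids, common values normalized to sum to one, and equal sharing of ties.

\paragraph{An open set of games without approximate equilibria.}
Consider three players with budgets $12$, $9$, and $5$, and five battlefields with values proportional to
\[
    10^{18},\quad 10^{13},\quad 10^{3},\quad 10,\quad 1.
\]
This game has no $10^{-20}$-Nash equilibrium in mixed strategies.
The same holds for an explicit open cone of budgets and all nearby values, and after adding any number of sufficiently weak players (Theorem~\ref{thm:open}).
Thus no algorithm, whatever its running time, returns an $\varepsilon$-Nash equilibrium for every three-player game and every $\varepsilon>0$.
The constant is small because the values are widely spread, and we have not optimized it.

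\paragraph{Almost all budgets.}
Fix $k\ge3$.
For every budget vector in an open set of full Lebesgue measure, there are common values and an $\varepsilon>0$ such that the game has no $\varepsilon$-Nash equilibrium (Theorem~\ref{thm:generic}).
Here the number of battlefields depends on the budgets.
The proof shows that battlefields with rapidly decreasing values force the players to run a multidimensional Euclidean algorithm on their budgets.
It also gives a game with three players and four battlefields that has no $\varepsilon$-coarse correlated equilibrium for some $\varepsilon>0$ (Corollary~\ref{cor:cce}).

\paragraph{Hardness when an equilibrium is promised.}
With the number $k$ of players as part of the input, distinguishing games with an exact Nash equilibrium from games with no $1/(2k)$-Nash equilibrium is NP-complete (Theorem~\ref{thm:hard}).
These games need many players but no extreme values: every budget is $5$, $6$, or $14$, and the values differ by a factor of less than three.
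It follows that, unless $\mathrm{NP}=\mathrm{RP}$, there is no FPTAS for an unrestricted number of players even on games that have an exact equilibrium (Corollary~\ref{cor:fptas}).
We do not settle this promise problem for a fixed number of players.

\subsection{Further related work}

Gross and Wagner~\cite{GW50} and Roberson~\cite{Rob06} construct equilibria for families of two-player games.
For more players, \cite{BEJ21} constructs equilibria when budgets are equal and the values satisfy balance conditions.
That paper also states that existence in general follows from a theorem of Dasgupta and Maskin~\cite{DM86}.
The example in \cite[Appendix~C.1]{BG26b} shows that the theorem does not apply, but the game in that example has an equilibrium.
Our results show that the general existence statement is false when budgets may differ.
The constructions of \cite{BEJ21} are unaffected.

The classical game without approximate equilibria is due to Sion and Wolfe~\cite{SW57}.
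It is a two-player Blotto game in which one player has a head start on one battlefield.
Our games have no head starts, and their players differ only in budget.
Simon and Zame~\cite{SZ90} restore existence in discontinuous games by making the sharing rule at ties part of the solution.
We keep the usual rule fixed.

Discrete Blotto games are finite and always have equilibria.
Approximating them to inverse-polynomial accuracy is PPAD-hard with player-specific values~\cite{BG26a,PK26} and for three players with common values~\cite{BG26c}.
Approximate coarse correlated equilibria of discrete games can be found by no-regret learning~\cite{BHK23}.
These results restrict deviations to integer bids, so they do not decide the questions studied here.

\section{Model and preliminaries}

There are $k$ players with budgets $b_1,\dots,b_k>0$ and $n$ battlefields with values $v_1,\dots,v_n>0$.
An allocation of player $j$ is a vector in $\R_{\ge0}^n$ whose entries, called bids, sum to at most $b_j$.
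If $t$ players make the highest bid on battlefield $i$, each has share $1/t$ and receives $v_i/t$.
This includes ties at zero.
The payoff $u_j$ is the total that player $j$ receives.
Theorems assume that $V=\sum_i v_i$ equals one, while proofs often use unnormalized values.
Computational inputs list all budgets and values as rationals in binary.

Let $X=(X_1,\dots,X_k)$ be a random profile of allocations.
Write
\[
    U_j=\sup_y\E\,u_j(y,X_{-j}),
\]
where $y$ ranges over the allocations of player $j$.
Her \emph{regret} is $U_j-\E\,u_j(X)$.
The distribution of $X$ is an \emph{$\varepsilon$-coarse correlated equilibrium} if every regret is at most $\varepsilon$.
It is a \emph{mixed profile} if the $X_j$ are independent, and an \emph{$\varepsilon$-Nash equilibrium} if both conditions hold.
Payoffs always sum to $V$, so the total regret is
\begin{equation}\label{eq:total}
    R=\sum_j U_j-V.
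\end{equation}
The two-player case of this identity is used in \cite{BG26b} to certify equilibria.
We use it to rule them out.
Changing the value vector by $\gamma$ in $\ell_1$ distance changes each $U_j$ by at most $\gamma$.

\paragraph{Limits of deviations.}
A deviation that bids $t^+$ or $t^-$ bids $t+\eta$ or $t-\eta$, with the same $\eta$ on all battlefields, and we let $\eta\downarrow0$.
The bid $t^+$ wins whenever all opposing bids are at most $t$.
The probability that $t^-$ wins outright tends to the probability that all opposing bids are below $t$.
The limiting payoff is a lower bound on $U_j$.

\section{Technical overview}

Suppose that two players almost never bid more than $d$ on some battlefield, although each could bid slightly more than $d$ at almost no cost.
Each can then gain nearly the whole battlefield by deviating, so its value is counted twice in \eqref{eq:total}.
We call this situation, and its variant with bids below $d$, a \emph{race}.
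The difficulty is to force a race in every mixed profile with small regret.

\subsection{Forcing a race at generic budgets}

The richest player must secure a very valuable battlefield by bidding about as much as her strongest rival could afford.
This acts as a price and leaves her a definite amount for less valuable battlefields.
A race needs two players with exactly the same amount left, which seems to require a linear relation among the budgets.

We avoid such a relation by giving one player two different leftovers.
Let $A$, $B$, and $C$ have budgets $a>b>c$.
Player $A$ usually bids above $b$ on the first battlefield and keeps less than $a-b$.
She can occasionally bid lower, because $B$ has much to lose by attacking.
Bidding below $c$ must be far rarer, because $C$ has little to lose.
So $A$ has a usual leftover $a-b$ and a rare leftover $a-c$.

The second battlefield is so valuable that $B$ must defend it against the rare leftover.
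The third is much less valuable, and $C$ defends it only against the usual one.
The two players then have
\[
    b-(a-c)=c-(a-b)
\]
left.
This is an identity, so perturbing the budgets does not break it.
A fourth battlefield uses up most of $A$'s leftover, and $B$ and $C$ race on the fifth.

To reach almost all budgets, we place further battlefields above these five.
Each one subtracts the second-largest remaining budget from the largest.
For almost every starting point, this process eventually enters the cone of budgets in which the five-battlefield argument applies.

\subsection{Making existence depend on a packing problem}

In the hardness reduction, $m+1$ \emph{packers} with equal budgets compete for battlefields called \emph{items}.
Many weak \emph{guards} make small bids worthless, so a packer can contest only one battlefield at a time.
The item values encode sizes $\pi_i$ with sum $m$.
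A packer is held to a certain payoff $z$ only if the other $m$ packers contest each item $i$ with probability $\pi_i$ and almost never meet.
Since they randomize independently, they must partition the items into groups of size one.

This makes it hard to find an equilibrium with a poorly paid player, in the spirit of Gilboa and Zemel~\cite{GZ89}.
We then destroy all other equilibria.
Two \emph{racers} contest three valuable battlefields, and their contest has an equilibrium only if no other battlefield offers a cheap gain above $1$.
A spare battlefield of value $z>1$ must therefore sometimes be occupied by a packer, and that packer earns only about $z$.

\section{Games without approximate equilibria}

For positive $a,b,c$, put $d=b+c-a$.
We use the open cone of budgets
\begin{equation}\label{eq:cone}
    b<2c<a,\qquad d<a-b<2d,
\end{equation}
which contains $(12,9,5)$.
Let $v^*$ be the vector $(10^{18},10^{13},10^3,10,1)$ normalized to sum to one, and padded with zeros if $n>5$.

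\begin{theorem}\label{thm:open}
Let $k\ge3$ and $n\ge5$.
Suppose that three players have budgets $a,b,c$ satisfying \eqref{eq:cone}, all other budgets are below $d$, and $\|v-v^*\|_1\le10^{-20}$.
Then the game has no $10^{-20}$-Nash equilibrium.
\end{theorem}

\begin{theorem}\label{thm:generic}
For every $k\ge3$ there is an open set $\Omega\subseteq\R_{>0}^k$, whose complement has Lebesgue measure zero, with the following property.
For every $\mathbf b\in\Omega$ there are a number of battlefields, common values $v$, and $\varepsilon>0$ such that no game in some neighborhood of $(\mathbf b,v)$ has an $\varepsilon$-Nash equilibrium.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:open}}

Call the three players $A$, $B$, and $C$.

\begin{proposition}\label{prop:five}
Take budgets as in Theorem~\ref{thm:open} and values $(10^{18},10^{13},10^3,10,1)$, allowing further battlefields of value zero.
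Every mixed profile satisfies $U_A+U_B+U_C>V+1/10$.
\end{proposition}

\begin{proof}
Suppose instead that
\begin{equation}\label{eq:sum}
    U_A+U_B+U_C\le V+0.1=v_1+v_2+1011.1.
\end{equation}
Since $a-b=c-d$ and $a-c=b-d$, condition \eqref{eq:cone} gives
\[
    0<d<a-b<c<a-c<b<a.
\]
Every deviation bid used below exceeds $d$, so it beats all additional players.
Write $A_i,B_i,C_i$ for the random bids on battlefield $i$, and define
\begin{align*}
    p_0&=\Prob(A_1\le c), & p_1&=\Prob(A_1\le b), & q&=\Prob(B_1>c),\\
    p_2&=\Prob(B_2<a-c), & p_3&=\Prob(C_3<a-b), & p_4&=\Prob(A_4\le d).
\end{align*}
We show in turn that these probabilities are small.

\paragraph{Step 1: $A$ usually bids above $b$ on battlefield 1.}
Player $A$ can win this battlefield surely, so $U_A\ge v_1$.
By bidding $b$ there, $B$ earns at least $v_1p_1/2$.
Hence \eqref{eq:sum} gives $p_0\le p_1\le3\cdot10^{-5}$.

\paragraph{Step 2: she bids at most $c$ far less often.}
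If $A_1>c$, then $A_2<a-c$.
Since also $c<a-c$, player $B$ earns at least $v_2(1-p_0)$ by bidding $(a-c)^-$ on battlefield 2.
Thus $U_C\le v_2p_0+1011.1$.

If $C$ bids $c$ on battlefield 2, she wins whenever $A_1>b$ and $B_1>c$, because $a-b<c$ and $b-c<c$.
If she bids $c$ on battlefield 1, her share is at least $1/3$ whenever $A_1\le c$ and $B_1\le c$.
By independence,
\[
    v_2(1-p_1)q\le v_2p_0+1011.1,
    \qquad
    v_1p_0(1-q)/3\le v_2p_0+1011.1.
\]
The first inequality and Step 1 give $q\le10^{-4}$.
The second then gives $v_1p_0\le4000$, so $v_2p_0\le0.04$.
Returning to the first gives $q\le2\cdot10^{-10}$.
We record that
\begin{equation}\label{eq:B}
    B\text{ earns at least }v_2-0.04\text{ by bidding }(a-c)^-\text{ on battlefield 2, and keeps }d^+.
\end{equation}

\paragraph{Step 3: $B$ usually bids at least $a-c$ on battlefield 2.}
By \eqref{eq:sum} and \eqref{eq:B}, $U_A\le v_1+1012$.
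If $A$ bids $c^+$ on battlefield 1 and $(a-c)^-$ on battlefield 2, she earns at least $v_1(1-q)+v_2p_2$.
Hence $v_2p_2\le2\cdot10^8+1012$, and $p_2\le3\cdot10^{-5}$.

\paragraph{Step 4: $C$ usually bids at least $a-b$ on battlefield 3.}
If $A_1>b$ and $B_2\ge a-c$, then $A_3<a-b$ and $B_3\le d<a-b$.
Since $v_3(p_1+p_2)\le0.06$,
\begin{equation}\label{eq:C}
    C\text{ earns at least }v_3-0.06\text{ by bidding }(a-b)^-\text{ on battlefield 3, and keeps }d^+.
\end{equation}
Now \eqref{eq:sum}, \eqref{eq:B}, and \eqref{eq:C} give $U_A\le v_1+11.2$.
If $A$ bids $b^+$ on battlefield 1 and $(a-b)^-$ on battlefield 3, she earns at least $v_1+v_3p_3(1-p_2)$.
Thus $p_3\le0.012$.

\paragraph{Step 5: $A$ usually bids above $d$ on battlefield 4.}
Player $A$ can afford $b^+$ on battlefield 1 and $d^+$ on battlefield 4.
The latter bid wins if $B_2\ge a-c$ and $C_3\ge a-b$, so
\begin{equation}\label{eq:A}
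    U_A\ge v_1+v_4(1-p_2-p_3)\ge v_1+v_4-0.13.
\end{equation}
With \eqref{eq:sum} and \eqref{eq:C}, this gives $U_B\le v_2+1.29$.
If $B$ uses \eqref{eq:B} and bids the remaining $d^+$ on battlefield 4, she earns at least $v_2-0.04+10p_4(1-p_3)$.
Thus $p_4\le0.14$.

\paragraph{Step 6: the race.}
With probability at least $1-p_1-p_2-p_3-p_4\ge0.84$, we have $A_5<a-b-d<d$, $B_5\le d$, and $C_5\le d$.
A bid of $d^+$ on battlefield 5 therefore earns at least $0.84$, whether $B$ or $C$ makes it.
By \eqref{eq:B} and \eqref{eq:C}, $U_B\ge v_2+0.80$ and $U_C\ge v_3+0.78$.
Adding \eqref{eq:A} gives $U_A+U_B+U_C\ge V+0.45$, which contradicts \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
After normalization, Proposition~\ref{prop:five} gives
\begin{equation}\label{eq:gap}
    U_A+U_B+U_C>1+9\cdot10^{-20}
\end{equation}
for the values $v^*$ and every mixed profile.
For the values $v$, the sum still exceeds $1+6\cdot10^{-20}$.
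The three payoffs sum to at most one, so some regret exceeds $2\cdot10^{-20}$.
\end{proof}

\subsection{Running a Euclidean algorithm on the budgets}

Start with \emph{residuals} $r_j=b_j$.
A step is possible when one player, the \emph{leader}, has a strictly larger residual than all others.
The \emph{price} is the largest residual among the others, and the players who attain it are the \emph{runners-up}.
The step subtracts the price from the leader's residual.
This is Brun's algorithm~\cite{Bru58}.

To keep track of ties in the game, we give the players marks.
A player is \emph{fresh} until she first leads a step.
In a step, the leader is marked
\begin{itemize}
    \item \emph{strict} if some runner-up is fresh or flexible, and
    \item \emph{flexible} if every runner-up is strict.
\end{itemize}
Marks are permanent, and a player may have both.
By induction, every player who is not fresh has at least one mark.
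The next lemma explains the names: a strict player almost always has less than her residual left, while a flexible player can use all of it in a deviation.

\begin{lemma}\label{lem:peel}
Suppose that $t$ steps lead from $\mathbf b$ to residuals $r$, and let $0<\theta\le1$.
There are values $v_1,\dots,v_t$, depending only on $k,t,\theta$, with the following property.
Consider a game with budgets $\mathbf b$, these $t$ battlefields, and further battlefields of total value one.
For every random profile, possibly correlated, with total regret $R\le1$:
\begin{enumerate}
    \item With probability at least $1-\theta$, every player $j$ spends at most $r_j$ on the further battlefields, and less than $r_j$ if she is strict.
    \item For each $j$, let $y_j$ be an allocation on the further battlefields that spends less than $r_j$, or at most $r_j$ if $j$ is flexible.
    Let $g_j$ be its expected payoff on those battlefields against $X_{-j}$.
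    Then $\sum_jg_j\le1+R+\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\gamma=\theta/(2t+1)$.
Write $v_{t+1}=1$ for the total value of the further battlefields, and put $v_i=(5k/\gamma)v_{i+1}^2$ for $i\le t$.
The battlefields after $i$ then have total value at most $2v_{i+1}$.

Let $p_i$ be the price in step $i$.
If some runner-up in that step is fresh or flexible, let $E_i$ be the event that the leader bids at most $p_i$ on battlefield $i$.
Otherwise, let $E_i$ be the event that she bids less than $p_i$ there.
Let $G_i$ be the event that none of $E_1,\dots,E_{i-1}$ occurs, and put $\delta_i=1-\Prob(G_i)$.
On $G_i$, each player's spending from battlefield $i$ onward is at most her residual before step $i$, with strict inequality if she is strict at that time.
We prove by induction that $v_i\delta_i\le\gamma$ for all $i\le t+1$.
For $i=1$ we have $\delta_1=0$.

Assume the bound up to index $i$, and let $h<i$.
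The leader of step $h$ earns at least $v_h-\gamma$ on battlefield $h$ with any bid above $p_h$.
If all runners-up in step $h$ were strict, all opposing bids there are below $p_h$ on $G_h$.
In that case some bid below $p_h$ earns at least $v_h-2\gamma$, and the saving pays for arbitrarily small excesses on her other battlefields.
So each player can nearly secure the battlefields of the steps she has led while keeping any amount below her current residual.
She can keep the entire residual if she is fresh or flexible.
If player $j$ can earn $g_j$ from battlefield $i$ onward with the amount kept, then \eqref{eq:total} gives
\begin{equation}\label{eq:peel}
    \sum_jg_j\le(v_i+\dots+v_{t+1})+R+2t\gamma.
\end{equation}

Now let $i\le t$.
The leader of step $i$ earns at least $v_i-\gamma$ by bidding $p_i^+$ on battlefield $i$.
If some runner-up is fresh or flexible, she can bid $p_i$ there, and her share is at least $1/k$ on $E_i\cap G_i$.
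Otherwise all runners-up are strict, all bids on battlefield $i$ are below $p_i$ on $E_i\cap G_i$, and a runner-up can bid $p_i^-$.
In both cases \eqref{eq:peel} yields
\[
    v_i\Prob(E_i\cap G_i)/k\le2v_{i+1}+1+(2t+1)\gamma\le4v_{i+1}.
\]
Hence $\delta_{i+1}=\delta_i+\Prob(E_i\cap G_i)\le5kv_{i+1}/v_i=\gamma/v_{i+1}$, which completes the induction.
Part 1 follows from $\delta_{t+1}\le\gamma$, and Part 2 from \eqref{eq:peel} with $i=t+1$.
\end{proof}

Because the lemma allows correlation, it has the following consequence.

\begin{corollary}\label{cor:cce}
For budgets $(7,5,3)$, there are common values on four battlefields and an $\varepsilon>0$ such that the game has no $\varepsilon$-coarse correlated equilibrium.
\end{corollary}

\begin{proof}
Three steps give the residuals $(2,5,3)$, $(2,2,3)$, and $(2,2,1)$.
The first two steps have fresh runners-up, so the first two players are strict.
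Apply Lemma~\ref{lem:peel} with $\theta=0.1$ and one further battlefield, and suppose $R\le1$.
By Part 1, all bids on that battlefield are below $2$ with probability at least $0.9$.
Each of the first two players therefore earns at least $0.8$ there with some bid below $2$.
Part 2 gives $R\ge1/2$.
Thus every random profile has a player with regret at least $1/6$ before normalization.
\end{proof}

In repeated play of this game, the players' average external regrets cannot all tend to zero, whichever algorithms they use.

\subsection{Proof of Theorem~\ref{thm:generic}}

Let $\mathcal K$ be the open cone of positive vectors whose entries, in decreasing order, have the form
\[
    (4x+6y+3z,\ 3x+4y+2z,\ 2x+3y+z,\ r_4,\dots,r_k),
    \qquad x>y>z>r_4>\dots>r_k>0.
\]
For $k=3$, the condition reads $x>y>z>0$.
The first three entries satisfy \eqref{eq:cone} with $d=x+y$, and the others are below $d$.

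Call the three largest players $A,B,C$.
From $\mathcal K$, the next six steps have leaders $A,B,C,A,B,C$ and runners-up $B,C,A,B,C,A$.
The leaders' new residuals are
\[
    x+2y+z,\quad x+y+z,\quad x+y,\quad y,\quad z,\quad x.
\]
Thus the leader falls to third place five times and then stays first.
Reversing the steps shows that this pattern characterizes $\mathcal K$ when no ties occur.

\begin{lemma}\label{lem:visit}
For almost every $\mathbf b\in\R_{>0}^k$, finitely many steps without ties lead to residuals in $\mathcal K$ with every player flexible.
\end{lemma}

\begin{proof}
Draw the budgets independently from the exponential distribution with mean one.
Almost surely they are linearly independent over $\mathbb Q$.
Each step preserves this property, so the algorithm runs forever without ties.
Every player leads infinitely often: otherwise all later prices would be at least her final positive residual, while the prices have a finite sum.
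Call a maximal run of steps with the same leader a \emph{round}.
The runner-up is fixed during a round and leads the next one.

We first show that $\mathcal K$ is visited infinitely often, by a bounded-distortion argument in the style of Kerckhoff~\cite{Ker85}.
Condition on the sequence of orderings of the players up to the start of some round.
Undoing a step adds the largest other residual to that step's leader, which puts her first and leaves the order of the others unchanged.
Hence every positive vector $r$ with the current ordering is consistent with this history, and $\mathbf b$ is a fixed invertible linear function of $r$.
Write $\sum_jb_j=\sum_j\lambda_jr_j$.
The conditional density of $r$ is then proportional to $\exp(-\sum_j\lambda_jr_j)$ on the cone of vectors with the current ordering.

Initially all $\lambda_j$ equal one, and a step adds the leader's coefficient to that of the runner-up.
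By induction, the leader at the start of each round has the largest coefficient, say $\lambda$.
Therefore
\[
    \lambda\|r\|_\infty\le\sum_j\lambda_jr_j\le k\lambda\|r\|_\infty.
\]
By scaling and by the symmetry of $\mathcal K$ under permutations, the conditional probability that $r\in\mathcal K$ is at least
\[
    \kappa=k^{-k}\,
    \frac{\int_{\mathcal K}e^{-\|r\|_\infty}\,dr}{\int_{\R_{>0}^k}e^{-\|r\|_\infty}\,dr}>0.
\]
Whether $r\in\mathcal K$ is determined by the history six rounds later.
So the probability of missing $\mathcal K$ at the starts of rounds $s,s+6,\dots,s+6\ell$ is at most $(1-\kappa)^{\ell+1}$.
Almost surely there are infinitely many visits.

After some time no player is fresh and the marks no longer change.
Consider a later visit to $\mathcal K$.
If each of $A,B,C$ had exactly one mark, each would have the mark opposite to that of her runner-up.
This is impossible on a cycle of length three, so some player has both marks.
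A leader whose runner-up has both marks receives both.
If some player still lacked a mark, then, as everyone leads infinitely often, some later round led by a player lacking a mark would be followed by a round led by a player with both.
The marks would change, a contradiction.
So every player is flexible at all sufficiently late visits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $\Omega$ be the set of vectors satisfying the conclusion of Lemma~\ref{lem:visit}.
Fix $\mathbf b\in\Omega$, with $t$ steps and final residuals $r$.
Only finitely many strict inequalities are involved, so the same steps work throughout a neighborhood of $\mathbf b$.
In particular, $\Omega$ is open.

Apply Lemma~\ref{lem:peel} with $\theta=10^{-20}$ and five further battlefields of values $v^*$.
Take a mixed profile with $R\le1$.
Restrict each player's allocation to the last five battlefields, and replace it by zero if it spends more than $r_j$.
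This gives a mixed profile of the game with budgets $r$ and values $v^*$.
By \eqref{eq:gap}, players $A,B,C$ have deviations in that game whose payoffs sum to more than $1+9\theta$.
By Part 1 of Lemma~\ref{lem:peel}, a replacement occurs with probability at most $\theta$.
Against the original profile, these deviations therefore earn more than $1+6\theta$ in total on the last five battlefields.
All players are flexible, so Part 2 gives $R>5\theta$.

This bound holds with the same values throughout the neighborhood of $\mathbf b$.
Normalizing the values and then perturbing them slightly leaves a uniform positive lower bound on the total regret of every mixed profile.
\end{proof}

\section{Hardness of finding an equilibrium when one exists}

\begin{theorem}\label{thm:hard}
Given a Colonel Blotto game with common values and any number $k$ of players, it is NP-complete, as a promise problem, to distinguish the following cases:
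\begin{enumerate}
    \item the game has an exact Nash equilibrium;
    \item the game has no $1/(2k)$-Nash equilibrium.
\end{enumerate}
Hardness holds even when all budgets lie in $\{5,6,14\}$ and $\max_iv_i<3\min_iv_i$.
\end{theorem}

\begin{corollary}\label{cor:fptas}
Suppose that an algorithm computes an $\varepsilon$-Nash equilibrium, in time polynomial in the input length and $1/\varepsilon$, for every common-value game with any number of players that has an exact equilibrium.
If it is deterministic and lists the strategies explicitly, then $\mathrm P=\mathrm{NP}$.
If it may be randomized and return polynomial-time samplers, then $\mathrm{NP}=\mathrm{RP}$.
\end{corollary}

Appendix~\ref{app:np} proves membership in NP.
This section gives the reduction.

\subsection{The construction}

An instance of \textsc{3-Partition} consists of integers $a_1,\dots,a_{3m}$ strictly between $S/4$ and $S/2$, with sum $mS$.
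It asks for a partition into $m$ triples of sum $S$, and it is NP-complete with the numbers written in unary~\cite{GJ79}.
We may assume $m\ge11$.
Put $N=100m$, set $a_i=0$ for $3m<i\le N$, and define the \emph{sizes}
\[
    \pi_i=\frac1{100}+\frac{a_i-S/100}{10NS},\qquad 1\le i\le N.
\]
They sum to $m$, are multiples of $1/D$ for $D=1000NS$, and satisfy $|\pi_i-1/100|\le1/(20N)$.
In particular, $0.0099\le\pi_i\le0.0101$.

A set $I$ of total size one has at most $101$ elements, so $\bigl||I|/100-1\bigr|\le101/(20N)<1/100$.
Hence $|I|=100$ and $\sum_{i\in I}a_i=S$.
Conversely, a triple of sum $S$ together with $97$ zeros has total size one.
The instance is therefore solvable exactly when $\{1,\dots,N\}$ splits into $m$ sets of total size one.
Call such a partition a \emph{packing}.

\paragraph{Battlefields.}
Let $z=1.004$.
There are $n=N+4$ battlefields: three \emph{prizes} of value $3$, one \emph{spare} battlefield of value $z$, and $N$ \emph{items} of values
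\[
    v_i=\frac{z}{1-\pi_i/2}\in(z,\,1.01).
\]
Summing over the items gives $\sum_i1/v_i=(N-m/2)/z$.

\paragraph{Players.}
Let $\delta=1/(10^6m^3ND)$ and $M=12n^2/\delta$.
There are two \emph{racers} with budget $14$, $m+1$ \emph{packers} with budget $6$, and $M$ \emph{guards} with budget $5$.
The game has polynomial size.
Call a bid greater than $5$ a \emph{claim}.
A racer makes at most two claims, a packer at most one, and a guard none.

\subsection{From a packing to an exact equilibrium}

\begin{lemma}\label{lem:yes}
If there is a packing, the game has an exact Nash equilibrium.
\end{lemma}

\begin{proof}
Let $I_1,\dots,I_m$ be the packing.
Put
\[
    \omega=z\,\frac{N-1/4}{N-m/2}>z,\qquad\sigma_i=2(1-\omega/v_i).
\]
Then $\sum_i\sigma_i=1/2$.
Each $\sigma_i$ is positive because
\[
    \frac{\omega}{v_i}=\frac{1-\pi_i/2}{0.995}\Bigl(1-\frac1{4N}\Bigr)
    \le\Bigl(1+\frac1{20N}\Bigr)\Bigl(1-\frac1{4N}\Bigr)<1.
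\]
Packer $l\le m$ bids $6$ on item $i\in I_l$ with probability $\pi_i$.
Packer $m+1$ bids $6$ on item $i$ with probability $\sigma_i$, and on the spare battlefield with probability $1/2$.
Each racer picks a uniformly random ordered pair of distinct prizes and bids $5+T$ and $9-T$ on them, with $T$ uniform on $[0,4]$.
Her bid on a given prize has distribution function $F(s)=1/3+(s-5)/6$ for $5\le s\le9$.

\paragraph{Guards.}
Let $\rho_i$ be the value of battlefield $i$ times the probability that nobody claims it.
This is $1/3$ for a prize, $z/2$ for the spare battlefield, and $v_i(1-\pi_i)(1-\sigma_i)$ for an item.
Since $v_i(1-\pi_i)\le z(1-\pi_i/2)<1$, all $\rho_i$ lie in $[1/3,1]$.

Each guard bids $5$ on one battlefield.
Choose the numbers $M_i$ of guards on the battlefields to maximize Rosenthal's potential $\sum_i\rho_i(1+1/2+\dots+1/M_i)$~\cite{Ros73}.
Then no guard gains by moving her bid.
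Some battlefield has at least seven guards, each earning at most $1/7$.
A battlefield with at most one guard would offer at least $1/6$, so every battlefield has at least two.
Consequently, a bid below $5$ earns nothing for any player, and the guards are best responding.

\paragraph{Packers.}
A packer can make only one bid of at least $5$, so it suffices to consider a single bid of $6$.
This earns $3F(6)^2=3/4$ on a prize.
Packer $m+1$ earns $z$ on the spare battlefield and $v_i(1-\pi_i/2)=z$ on every item.
Packer $l\le m$ earns $v_i(1-\sigma_i/2)=\omega$ on every item of $I_l$, and at most $z$ on the other items and the spare battlefield.
So all packers are best responding.

\paragraph{Racers.}
A racer's bid $s\ge5$ earns at most $1+(s-5)/2$.
On a prize this follows from the formula for $F$, with equality for $5<s\le9$.
Elsewhere the bid earns at most $\rho_i\le1$ if $s<6$, and at most $1.01$ if $s\ge6$.
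A racer can make at most two bids of at least $5$.
Two such bids earn at most $4$, and one earns at most $3$.
Her prescribed strategy earns $4$.
\end{proof}

\subsection{From an approximate equilibrium to a packing}

Fix a $1/(2k)$-Nash equilibrium of the normalized game.
We continue to use unnormalized values.
Since $V\le3n$ and $k\ge M$, every regret is at most $3n/(2M)=\delta/(8n)$.

\paragraph{Only claims matter.}
We use a player with a small payoff to bound what is available to the others, as in \cite[Lemma~3.3]{BG26c}.
Some guard $g$ has payoff at most $V/M\le\delta/(4n)$, so $U_g\le3\delta/(8n)$.
Suppose that a racer or packer obtains share $1/t$ of a battlefield with a bid of at most $5$.
In the same realization, $g$ would obtain at least $1/(t+1)\ge1/(2t)$ by deviating to a bid of $5$ there.
So a racer's or packer's expected payoff from bids that are not claims is at most $2nU_g\le3\delta/4$.

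For such a player $j$, let $\widetilde u_j(x)$ be the expected payoff from the claims in allocation $x$.
Adding her regret gives
\begin{equation}\label{eq:slack}
    U_j-\widetilde u_j(x)\ge0\ \text{ for all }x,
    \qquad
    \E\bigl[U_j-\widetilde u_j(X_j)\bigr]\le\delta.
\end{equation}

\paragraph{A packer's deviations.}
Fix a packer $l$.
Let $Y_i$ be the number of other packers who claim item $i$, and let $\tau_i$ be the probability that a racer claims it.
If $l$ bids $6$ on the item and no racer claims it, her share is at least $1/(1+Y_i)$.
For integers $t\ge0$ we have $1/(1+t)\ge1-t/2+\ind\{t\ge2\}/3$.
Therefore
\begin{equation}\label{eq:packer}
    \frac{U_l}{v_i}\ge1-\frac{\E Y_i}{2}+\frac{\Prob(Y_i\ge2)}{3}-\tau_i.
\end{equation}
Sum over the items, using $\sum_i\E Y_i\le m$ and $\sum_i\tau_i\le4$.
Since $N-m/2>1004$, we obtain
\begin{equation}\label{eq:one}
    U_l\ge z\Bigl(1-\frac4{N-m/2}\Bigr)\ge1.
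\end{equation}

The next lemma is the main step.
Its proof must allow for packers who interfere with the racers on the prizes.

\begin{lemma}\label{lem:racers}
The expected number of claims that the racers make outside the prizes is at most $63m\delta$.
Some packer claims the spare battlefield with probability at least $1/(600m)$.
\end{lemma}

\begin{proof}
In this proof, players $1$ and $2$ are the racers, and $h$ ranges over the prizes.
Let $P_h$ and $Q_h$ be three times the probabilities that racers $1$ and $2$, respectively, do not claim $h$.
Let $s_h$ be the probability that some packer claims $h$.
Put
\[
    \alpha_h=P_h-1,\qquad\beta_h=Q_h-1,\qquad\nu=\frac13\sum_h(\alpha_h+\beta_h).
\]
Each racer makes at most two claims, so $\sum_h\alpha_h\ge0$ and $\sum_h\beta_h\ge0$.
The racers make $4-\nu$ claims on prizes in expectation, and hence at most $\nu\le4$ elsewhere.

\paragraph{Lower bounds on the racers' deviations.}
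Let $y_h$ be the probability that racer 2 bids more than $7$ on $h$, plus half the probability that she bids exactly $7$.
Her budget gives $\sum_hy_h\le1$, and clearly $y_h\le1-Q_h/3$.
Racer 1 can bid $7$ on $h$ and $7$ on whichever other prize has smaller $y$.
Hence
\[
    U_1\ge3\Bigl(2-y_h-\frac{1-y_h}{2}\Bigr)=\frac{9-3y_h}{2}.
\]
It follows that $U_1\ge4$ and $U_1\ge3+Q_h/2$, and symmetrically for racer 2.

A single claim earns at most $3$.
By \eqref{eq:slack}, each racer therefore makes two claims with probability at least $1-\delta$, and in that event all her bids are below $9$.
Put $e_j=U_j-4+3\delta\ge0$ and $e=e_1+e_2$.
For any battlefield $i$, racer 1 can bid $5^+$ on $i$ and $9^-$ on a prize other than $i$.
This gives
\begin{equation}\label{eq:cheap}
    v_i\,\Prob(\text{no opponent of racer 1 claims }i)\le1+e_1.
\end{equation}
On prize $h$ the left side is $(1-s_h)Q_h$.
Together with the symmetric statements, we have shown
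\begin{equation}\label{eq:ab}
    \beta_h\le e_1+s_hQ_h,\quad
    \alpha_h\le e_2+s_hP_h,\quad
    Q_h\le2+2e_1,\quad
    P_h\le2+2e_2.
\end{equation}

\paragraph{An upper bound on the racers' payoffs.}
The racers' claims on $h$ earn at most $3-P_hQ_h/3$ in total.
For a second bound, note that $h$ is unclaimed with probability $(1-s_h)P_hQ_h/9$.
A packer who claims $h$ makes no other claim, so by \eqref{eq:slack} and \eqref{eq:one} the packers' claims on $h$ earn at least $s_h-(m+1)\delta$.
Write $[x]_+=\max\{x,0\}$.
The two bounds show that the racers' claims on $h$ earn at most
\[
    3-P_hQ_h/3-s_h[1-P_hQ_h/3]_++(m+1)\delta.
\]
Their claims outside the prizes earn at most $1.01\nu$.
By \eqref{eq:slack}, all their claims together earn at least $8+e-8\delta$.
Using $\sum_hP_hQ_h/3=1+\nu+\sum_h\alpha_h\beta_h/3$ and $3m+11\le4m$, we get
\[
    e+\sum_h\Bigl(\frac{\alpha_h\beta_h}{3}+s_h[1-P_hQ_h/3]_+\Bigr)\le\frac{\nu}{100}+4m\delta.
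\]
Define
\[
    \Gamma_h=\frac{\alpha_h\beta_h+e_1[-\alpha_h]_++e_2[-\beta_h]_+}{3}+s_h[1-P_hQ_h/3]_+.
\]
At most two of the $\alpha_h$ are negative and each is at least $-1$, and likewise for the $\beta_h$.
Hence
\begin{equation}\label{eq:gamma}
    \frac e3+\sum_h\Gamma_h\le\frac{\nu}{100}+4m\delta.
\end{equation}

\paragraph{Bounding $\Gamma_h$ from below.}
We drop the index $h$ and distinguish three cases.
\begin{itemize}
    \item If $\alpha<0<\beta$, then \eqref{eq:ab} gives $\Gamma\ge-(1-P)sQ/3+s(1-PQ/3)=s(1-Q/3)$.
    Symmetrically, $\Gamma\ge s(1-P/3)$ if $\beta<0<\alpha$.
    \item If $\alpha,\beta\le0$, then $\Gamma\ge2s/3$.
    \item If $\alpha,\beta\ge0$, then $\Gamma\ge s\bigl(\alpha\beta/3+[1-PQ/3]_+\bigr)=\frac s3\max\{\alpha\beta,\,2-\alpha-\beta\}$.
\end{itemize}
In every case $\Gamma\ge0$, so \eqref{eq:gamma} gives $e\le0.12+12m\delta\le1/8$.
By \eqref{eq:ab}, $P,Q\le9/4$.
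The first case now gives $\Gamma\ge s/4$.
In the third case, either $\alpha+\beta\le5/3$, or one of $\alpha,\beta$ is at least $5/6$ and the other at least $5/12$.
Either way the maximum is at least $1/3$.
Thus $\Gamma_h\ge s_h/9$ for all $h$.

Combining this with \eqref{eq:ab} and \eqref{eq:gamma} yields
\[
    \nu\le e+\frac32\sum_hs_h\le13.5\Bigl(\frac e3+\sum_h\Gamma_h\Bigr)\le0.135\,\nu+54m\delta.
\]
So $\nu\le63m\delta$, and \eqref{eq:gamma} then gives $e\le14m\delta$.

Finally, apply \eqref{eq:cheap} to the spare battlefield.
The probability that some packer claims it is at least
\[
    1-\frac{1+e}{z}-\nu\ge0.0039-77m\delta\ge\frac1{500}.
\]
One of the $m+1$ packers therefore claims it with probability at least $1/(600m)$.
\end{proof}

\begin{lemma}\label{lem:no}
There is a packing.
Moreover, one can be found in polynomial time from estimates, accurate to within $0.003$, of the probability with which each packer claims each item.
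\end{lemma}

\begin{proof}
Let $l$ be the packer from Lemma~\ref{lem:racers}.
A claim on the spare battlefield earns at most $z$, so \eqref{eq:slack} gives $U_l\le z+600m\delta$.
Substitute this, $z/v_i=1-\pi_i/2$, and $\tau_i\le63m\delta$ into \eqref{eq:packer}.
With $\xi=1400mN\delta$, the result is
\begin{equation}\label{eq:cover}
    \E Y_i\ge\pi_i+\tfrac23\Prob(Y_i\ge2)-\xi/N.
\end{equation}
Since $\sum_i\E Y_i\le m=\sum_i\pi_i$, it follows that $\sum_i\Prob(Y_i\ge2)\le3\xi/2$.

Let $p_{ji}$ be the probability that packer $j\ne l$ claims item $i$.
Choose as the \emph{owner} of $i$ a packer $j\ne l$ who maximizes $p_{ji}$.
By \eqref{eq:cover}, this maximum is at least $1/(200m)$.
By independence, every other packer $j\ne l$ has $p_{ji}\le200m\,\Prob(Y_i\ge2)$.
These probabilities of non-owners sum, over all items, to at most $300m^2\xi$.

Each packer's claim probabilities sum to at most one.
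By \eqref{eq:cover}, the items she owns therefore have total size at most
\[
    1+300m^2\xi+\xi<1+1/D.
\]
Sizes are multiples of $1/D$, so this total is at most one.
The $m$ totals sum to $m$, so the ownership classes form a packing.

The same estimates show that the owner claims an item with probability at least $\pi_i-1/D>0.009$.
Every other packer $j\ne l$ claims it with probability at most $1/D<0.001$.
The given estimates thus identify the owners once $l$ is known, and we can try all $m+1$ choices of $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard} and Corollary~\ref{cor:fptas}]
Lemmas~\ref{lem:yes} and~\ref{lem:no} prove hardness, and Appendix~\ref{app:np} proves membership.
For the corollary, run the algorithm on the constructed game with $\varepsilon=1/(2k)$, subject to a polynomial time limit.
Compute the packers' claim probabilities from its output, or estimate them by sampling.
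Accept only if the procedure of Lemma~\ref{lem:no} returns a packing.
An unsolvable instance is never accepted.
A solvable instance is accepted surely in the deterministic case, and with constant probability in the randomized case.
\end{proof}

\section{Conclusion}

Continuous Colonel Blotto games with common values always have approximate equilibria when there are two players~\cite{BG26b}.
With three players they can lack them on an open set of instances, and with an unrestricted number of players the gap version of the existence problem is NP-complete.

It remains open whether, for a fixed number of players, there is an FPTAS on the games that have an equilibrium.
It would also be useful to know the smallest $\varepsilon$ for which every three-player game has an $\varepsilon$-Nash equilibrium, and whether nonexistence on an open set occurs with fewer than five battlefields.

\appendix
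\section{Membership in NP}\label{app:np}

The following argument adapts the affordability test and the rational bids of \cite[Lemmas~5.4 and~5.5]{BG26b} to several players.

\begin{lemma}\label{lem:np}
Let $0<\varepsilon<1$, and consider a game with rational data and $V=1$.
If it has an exact Nash equilibrium, then it has an $\varepsilon$-Nash equilibrium in which each strategy is uniform on a list of rational allocations, of total encoding length polynomial in the input length and $1/\varepsilon$.
For any profile given by such lists, all regrets can be computed to within $\varepsilon$ in time polynomial in the encoding lengths and $1/\varepsilon$.
\end{lemma}

\begin{proof}
The empirical distribution function of $T$ independent samples is uniformly within $\gamma$ of the true one, except with probability at most $2e^{-2T\gamma^2}$~\cite{Mas90}.
Take $\gamma=\varepsilon/(2k)$ and draw $T=\lceil2k^2\varepsilon^{-2}\ln(4nk)\rceil$ allocations from each equilibrium strategy.
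With positive probability, all $nk$ empirical marginals are within $\gamma$.
A share lies in $[0,1]$ and is monotone in each single bid.
Replacing one marginal therefore changes its expectation by at most $\gamma$.
So the uniform distributions on the samples have regrets at most $2k\gamma=\varepsilon$.

Call zero and the listed bids on a battlefield its \emph{thresholds}.
A deviation's payoff depends only on which threshold it equals or just exceeds on each battlefield.
Such a choice is affordable exactly when the chosen thresholds sum to at most the budget, with strict inequality if some threshold is exceeded.
Hence feasibility and all regrets are determined by two kinds of comparisons: between thresholds on one battlefield, and between a budget and a sum of one threshold per battlefield.

Treat the $nkT$ listed bids as variables and impose all these comparisons.
Give the strict inequalities a common margin in $[0,1]$ and maximize it.
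The optimum is positive because the sampled bids are feasible.
All coefficients lie in $\{0,\pm1\}$, and each right-hand side is $0$, $1$, or a budget.
By Cramer's rule, an optimal vertex has polynomial encoding length.

Given the lists, the expected share from equaling or just exceeding a threshold can be computed exactly by dynamic programming over the number of tied opponents.
This gives the players' payoffs.
To approximate $U_j$, round each battlefield payoff down to a multiple of $\varepsilon/n$ and process the battlefields in order.
For each rounded total, and according to whether some threshold has been exceeded, keep the least exact sum of thresholds.
The largest affordable total is within $\varepsilon$ of $U_j$.
\end{proof}

For Theorem~\ref{thm:hard}, take $\varepsilon=1/(8k)$.
The verifier receives the lists, checks the budgets, and accepts if all estimated regrets are at most $2\varepsilon$.
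A game with an exact equilibrium has an accepted certificate by Lemma~\ref{lem:np}.
Every accepted certificate is a $3\varepsilon$-Nash equilibrium, and $3\varepsilon<1/(2k)$.

\end{document}
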